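\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,mathtools,amsmath,amsthm,amssymb,geometry,babel}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{notation}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Jac}{Jac}
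\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Counting the Probability Measures of a Multi-group Curie-Weiss Model with Interacting Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how many probability measures of a Curie-Weiss model with $M$ interacting groups can be told apart from $n$ elections among $N$ voters, and which measures these are. For all sufficiently large bounded sets of coupling matrices, the number, as measured by the Shtarkov sum, is of exact order
\[
n^{M(M+1)/4}\,N^{(M^{2}-M+2)/4},
\]
uniformly in $n\geq M$. We also find the large population limit of the rescaled Jeffreys measure. It is carried by the coupling matrices at which $M-1$ or $M$ linearly independent phases coexist. For two groups, the limit has a density on the low temperature regime and, in addition, a singular part on the matrices describing independent groups. For three or more groups, it is entirely singular, and asymptotically all distinguishable measures have frustrated interactions.
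\end{abstract}

\section{Introduction}

The Curie-Weiss model is the simplest model of a ferromagnet with a phase transition. If its spins are read as votes, it describes a population whose members are inclined to agree with one another. In the multi-group version \cite{CG,FC,KT}, the population consists of $M$ groups, and a symmetric coupling matrix $J$ specifies the influence within and between them.

The estimation of $J$ from observed votes was considered in \cite{FVC}, and in the presence of several stable states in \cite{FV}. For independent groups, i.e.\ for diagonal $J$, the maximum likelihood estimator is analysed in \cite{BMST}. Ballesteros, Franco Cordova, Guillen, and Toth \cite{BFGT} treat two interacting groups. They estimate $J$ at high temperature, whereas at low temperature they estimate the point at which the voting margins concentrate. They also weigh the interacting model against the independent one, and name as its first drawback that it has $M(M+1)/2$ parameters instead of $M$.

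Counting parameters leaves the population size $N$ out of this comparison, although in a voting problem $N$ is usually far larger than the number $n$ of observed elections. A large population lets us resolve some combinations of the parameters very finely and does not help at all with others. This leads to the question of the present article: \emph{how many measures of the interacting model can be told apart, and where in the parameter space are they?}

There are two established ways to count distinguishable distributions. One is the Shtarkov sum \cite{Sht}, whose logarithm is the complexity penalty in model selection by minimum description length. The other is the Jeffreys measure, i.e.\ the volume in the Fisher metric \cite{Bal,MBP}. For a fixed model and $n\to\infty$, they are linked by Rissanen's formula \cite{Ris,TB}, which gives no control of the dependence on $N$. The Jeffreys volume of spin models on a fixed set of spins is studied in \cite{BBMMM}. The closest earlier work is that of Mastromatteo and Marsili \cite{MM}, to whom we owe the idea that distinguishable models accumulate at phase transitions. For one group in an external field, they calculate the Jeffreys density to leading order, without error estimates, and find a term supported on the coexistence line which has the same order $\sqrt N$ as the bulk. We know of no earlier result for several interacting groups.

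Our findings are the following.
\begin{enumerate}
\item The number of distinguishable measures is of order $n^{d/2}N^{\kappa/2}$, where $d=M(M+1)/2$ and $\kappa=\binom M2+1$. For independent groups it is of order $(nN)^{M/2}$. Thus the price of allowing interaction does not grow with the population if there are two groups, but it does if there are three or more.
\item The Jeffreys measure divided by $N^{\kappa/2}$ converges to an explicit limit. For two groups, the limit gives positive mass to the hypothesis of independence. For three or more groups, it is carried by a Lebesgue null set of frustrated coupling matrices. Critical points receive no mass.
\end{enumerate}

The exponent has a simple heuristic explanation. Suppose $k$ linearly independent phases coexist. There are $k-1$ directions in which a change of $J$ alters the weights of the phases. They are resolved on the scale $1/N$, but coexistence only survives on that same scale, so they contribute a bounded factor. Another $\binom{M-k+1}2$ directions move none of the phases and are only visible in the fluctuations. Each of the remaining $d-(k-1)-\binom{M-k+1}2$ directions contributes $\sqrt N$. Their number is $M$ for $k=1$, and it attains its maximum $\kappa$ at $k=M-1$ and $k=M$. The main task in the proof is to show that critical points and other degenerate configurations contribute less, although no description of the phase diagram is available for general $M$.

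Section \ref{sec:model} introduces the model and its phases, and Section \ref{sec:sampling} defines the two counts. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. The appendix contains the general tools we use.

\section{\label{sec:model}The Curie-Weiss Model}

Fix $M\geq1$ and positive rational numbers $\alpha_1,\ldots,\alpha_M$ with sum 1. Group $\lambda$ has $N_\lambda=\alpha_\lambda N$ members, and $N$ runs through the integers for which all $N_\lambda$ are integers. The votes are $X_{\lambda,i}\in\{-1,1\}$ and the voting margins are $S_\lambda\coloneqq\sum_iX_{\lambda,i}$.

\begin{notation}
Let $\cV$ be the space of symmetric real $M\times M$ matrices, with inner product $\langle A,B\rangle\coloneqq\operatorname{tr}AB$, norm $|\cdot|$, and Lebesgue measure $\vol$. Set
\[
d\coloneqq\dim\cV=\frac{M(M+1)}2,\qquad\kappa\coloneqq d-M+1=\frac{M^2-M+2}2.
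\]
The symbol $I$ denotes the identity on $\IR^M$ or on $\cV$, and inequalities between symmetric operators are inequalities of quadratic forms. We write $e_j(A)$ for the $j$-th elementary symmetric polynomial of the eigenvalues of $A$, with $e_0\coloneqq1$. Finally, $a_N\approx b_N$ means $a_N/b_N\to1$.
\end{notation}

Set
\[
Y\coloneqq\Big(\sqrt{\alpha_\lambda}\,\frac{S_\lambda}{N_\lambda}\Big)_{\lambda\leq M},\qquad T(y)\coloneqq\frac12yy^T\in\cV.
\]
The vector $Y$ takes values in the box $Q\coloneqq\prod_\lambda[-\sqrt{\alpha_\lambda},\sqrt{\alpha_\lambda}]$, which lies in the unit ball.

\begin{defn}
For $J\in\cV$, the Curie-Weiss measure on $\{-1,1\}^N$ is
\[
\IP_{J,N}(x)\coloneqq2^{-N}\exp\big(N\langle J,T(Y(x))\rangle-Np_N(J)\big),
\]
where $p_N(J)$ is determined by normalisation.
\end{defn}

Since $N\langle J,T(Y)\rangle=\frac12\sum_{\lambda,\mu}J_{\lambda,\mu}S_\lambda S_\mu/\sqrt{N_\lambda N_\mu}$, this is the parametrisation of \cite{BFGT}. We do not need $J$ to be positive definite.

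For $y\in Q$, write $m_\lambda\coloneqq y_\lambda/\sqrt{\alpha_\lambda}$ and define
\[
h(m)\coloneqq\int_0^m\artanh s\dd s=\sum_{j\geq1}\frac{m^{2j}}{2j(2j-1)},\qquad\phi(y)\coloneqq\sum_\lambda\alpha_\lambda h(m_\lambda),\qquad f_J(y)\coloneqq\langle J,T(y)\rangle-\phi(y).
\]
Let $p(J)\coloneqq\max_Qf_J$, and let $\cM(J)$ be the set of maximisers. As $h'$ is infinite at $\pm1$, each maximiser lies in the interior of $Q$ and solves the mean-field equation
\begin{equation}
\nabla\phi(y)=Jy.\label{eq:mf}
\end{equation}
If $J\leq I$, then $\cM(J)=\{0\}$. Otherwise $0\notin\cM(J)$, and the model is in the \emph{low temperature regime}.

\begin{defn}
A \emph{phase} of $J$ is a set $\{y,-y\}\subset\cM(J)$. It is \emph{non-degenerate} if $\nabla^2\phi(y)-J$ is positive definite. For $1\leq k\leq M$, let $\cC_k$ be the set of $J$ which have exactly $k$ phases $\pm y_1,\ldots,\pm y_k$, all non-degenerate, with $y_1,\ldots,y_k$ linearly independent. For $J\in\cC_k$, set
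\[
\chi_i\coloneqq\big(\nabla^2\phi(y_i)-J\big)^{-1},\qquad\cT_J\coloneqq\{A\in\cV\mid y_1^TAy_1=\cdots=y_k^TAy_k\}.
\]
\end{defn}

\begin{rem}\label{rem:manifold}
Non-degenerate local maxima $y_i$ depend analytically on $J$, and the height $f_J(y_i)$ has gradient $T(y_i)$ as a function of $J$. Near one of its points, $\cC_k$ is the set where the $k$ heights agree. The $T(y_i)$ are linearly independent, so $\cC_k$ is a submanifold of dimension $d-k+1$ with tangent spaces $\cT_J$.
\end{rem}

\section{\label{sec:sampling}Sampling and Distinguishability}

We observe $n$ independent elections and write $\IP^n_{J,N}$ for their joint law.

\begin{defn}
The \emph{Shtarkov sum} of $K\subset\cV$ is
\[
\cS_{N,n}(K)\coloneqq\sum_{x\in(\{-1,1\}^N)^n}\ \sup_{J\in K}\IP^n_{J,N}(x).
\]
\end{defn}

Equivalently, $\cS_{N,n}(K)$ is the supremum of $\sum_j\IP^n_{J_j,N}(F_j)$ over finite lists of matrices $J_j\in K$ and disjoint events $F_j$. It is therefore the best expected number of candidates that a decision rule can identify correctly when it is shown one sample from each.

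The Fisher information of one election is $NH_N(J)$, where
\[
H_N(J)\coloneqq\nabla^2p_N(J)=N\Gamma_N(J),\qquad\Gamma_N(J)\coloneqq\Cov_{J,N}T(Y).
\]

\begin{defn}
The \emph{Jeffreys measure} is $V_N(\mathrm dJ)\coloneqq\sqrt{\det(NH_N(J))}\dd J$. The \emph{Jeffreys prior} on a bounded Borel set $K$ with non-empty interior is $V_N(\cdot\cap K)/V_N(K)$.
\end{defn}

We next define the limit of these measures. Let $\Delta_k$ be the set of positive probability vectors in $\IR^k$, with the measure $\mathrm dw=\mathrm dw_1\cdots\mathrm dw_{k-1}$, which is a unit mass if $k=1$. Let $\Pi$ be the orthogonal projection of $\IR^M$ onto $\cM(J)^\perp$.

\begin{defn}\label{def:nu}
Let $k\in\{M-1,M\}$, $k\geq1$. For $J\in\cC_k$ and $w\in\Delta_k$, define a quadratic form on $\cT_J$ by
\[
g_{J,w}(A)\coloneqq\sum_{i=1}^kw_i\Big[(Ay_i)^T\chi_i\,Ay_i+\frac12\langle A,\Pi\rangle^2\langle\chi_i,\Pi\rangle^2\Big].
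\]
Let $\nu_k$ be the measure on $\cC_k$ whose density with respect to surface measure is
\[
\int_{\Delta_k}\sqrt{\frac{\det g_{J,w}}{w_1\cdots w_k}}\dd w.
\]
Set $\nu\coloneqq\nu_{M-1}+\nu_M$, with $\nu_0\coloneqq0$.
\end{defn}

The form $g_{J,w}$ is positive definite, because $Ay_1=\cdots=Ay_k=0$ forces $A\in\IR\Pi$.

\section{\label{sec:results}Theoretical Results}

\begin{thm}\label{thm:limit}
The following statements hold for every $M\geq1$.
\begin{enumerate}
\item The measure $\nu$ is finite on bounded sets, and for every continuous $F:\cV\to\IR$ with compact support,
\[
N^{-\kappa/2}\int F\dd V_N\xrightarrow[N\to\infty]{}\int F\dd\nu.
\]
\item Every neighbourhood of a diagonal matrix with diagonal entries greater than 1 meets $\cC_M$, and hence has positive $\nu$-measure.
\end{enumerate}
\end{thm}

See Section \ref{sec:proof_limit} for the proof. The second theorem shows that the same power of $N$ governs samples of every size $n\geq M$. Call a bounded Borel set $K\subset\cV$ \emph{admissible} if its interior contains a diagonal matrix with diagonal entries greater than 1. An example is $\{J\mid0<J<\beta I\}$ for any $\beta>1$.

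\begin{thm}\label{thm:count}
Let $K$ be admissible. There are constants $c,C,N_0>0$ such that, for all $N\geq N_0$ and all $n\geq M$,
\[
c\,n^{d/2}N^{\kappa/2}\leq\cS_{N,n}(K)\leq C\,n^{d/2}N^{\kappa/2}.
\]
\end{thm}

See Section \ref{sec:proof_count} for the proof.

\begin{rem}
For independent groups with couplings in $(0,\beta)$, $\beta>1$, the Shtarkov sum factorises, and the case $M=1$ of the theorem shows that it is of order $(nN)^{M/2}$. Allowing interaction therefore raises the complexity $\ln\cS_{N,n}$ by
\[
\frac12\binom M2\ln n+\frac12\binom{M-1}2\ln N+O(1).
\]
For $M\geq3$, some restriction on $n$ is necessary, since (\ref{eq:stirling}) and (\ref{eq:pressure}) below give $\cS_{N,1}(K)\leq CN^{M/2}$. We make no claim about unbounded sets $K$.
\end{rem}

For the model of \cite{BFGT}, the limit takes the following form.

\begin{cor}\label{cor:two}
Let $M=2$. For $J$ in the low temperature regime, let $(\sqrt{\alpha_1}m_1,\sqrt{\alpha_2}m_2)\in\cM(J)$ and $q_\lambda\coloneqq(1-m_\lambda^2)^{-1}-J_{\lambda,\lambda}$. Then $V_N/N$ converges, in the sense of Theorem \ref{thm:limit}, to the sum of
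\[
\nu_1=\frac{\sum_{\lambda=1}^2\alpha_\lambda\Big(\frac{m_\lambda^2}{1-m_\lambda^2}-m_\lambda\artanh m_\lambda\Big)}{\sqrt2\,\big(q_1q_2-J_{1,2}^2\big)^{3/2}}\dd J_{1,1}\dd J_{2,2}\dd J_{1,2}
\]
on the low temperature regime and
\[
\nu_2=\pi\,|m_1m_2|\sqrt{\frac{\alpha_1\alpha_2}{q_1q_2}}\dd J_{1,1}\dd J_{2,2}\,\delta_0(\mathrm dJ_{1,2})
\]
on $\{J_{1,1}>1,\ J_{2,2}>1\}$.
\end{cor}

Thus the Jeffreys prior, which has a density for each $N$, gives a positive limiting probability to the hypothesis $J_{1,2}=0$ tested in \cite{BFGT}.

We call $J$ \emph{frustrated} if there are no signs $\sigma_\lambda\in\{-1,1\}$ with $\sigma_\lambda\sigma_\mu J_{\lambda,\mu}\geq0$ for all $\lambda\neq\mu$. In terms of voting, the groups cannot be split into two camps with friendly relations inside each camp and hostile relations between them.

\begin{cor}\label{cor:three}
Let $M\geq3$ and let $K$ be admissible. Under the Jeffreys prior on $K$, each of the following has probability tending to 1 as $N\to\infty$:
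\begin{enumerate}
\item any open set containing the Lebesgue null set $\cC_{M-1}\cup\cC_M$,
\item the set of frustrated coupling matrices.
\end{enumerate}
\end{cor}

Both corollaries are proved in Section \ref{sec:proof_cor}.

\section{\label{sec:proofs}Proofs of the Results from Section \ref{sec:results}}

Fix $R$ so large that the support of $F$, respectively the set $K$, lies in the ball of radius $R-1$. All coupling matrices in the estimates below satisfy $|J|\leq R+d+1$, and $N$ is taken large. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $R$, $M$, and the $\alpha_\lambda$.

\subsection{\label{sec:proof_limit}Proof of Theorem \ref{thm:limit}}

\subsubsection{Estimates for Finite Populations}

By (\ref{eq:mf}), there is a closed symmetric box $Q'$ in the interior of $Q$ whose own interior contains $\cM(J)$ for all the $J$ we consider. By compactness, $f_J\leq p(J)-c$ outside $Q'$.

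The range of $Y$ is a grid with spacing of order $1/N$. On this grid, the Chernoff bound and Stirling's formula give
\begin{equation}
\IP_{0,N}(Y=y)\leq e^{-N\phi(y)},\qquad\IP_{0,N}(Y=y)\approx\varrho(y)N^{-M/2}e^{-N\phi(y)}.\label{eq:stirling}
\end{equation}
The second relation is uniform on compact subsets of the interior of $Q$, where $\varrho$ is continuous and positive. There are at most $CN^M$ grid points, and at least $cN^{M/2}$ of them are within $N^{-1/2}$ of a given maximiser. Hence
\begin{equation}
-\frac CN\leq p_N(J)-p(J)\leq\frac{C\ln N}N,\qquad\IP_{J,N}\big(f_J(Y)\leq p(J)-s\big)\leq CN^Me^{-Ns}.\label{eq:pressure}
\end{equation}

\begin{lem}\label{lem:anti}
We have $NH_N(J)\geq cI$ and $\IE_{J,N}T(Y)\geq cI/N$.
\end{lem}

\begin{proof}
Let $|A|=1$, $b\in\IR$, and $u(y)\coloneqq N\langle A,T(y)\rangle-b$. By rounding a multiple of an eigenvector of $A$, we find a difference $v$ of grid points with $|v|\leq CN^{-1/2}$ and $N|v^TAv|\geq4$.

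For a grid point $y\in Q'$, choose the sign such that $\pm v^T\nabla f_J(y)\geq0$. By (\ref{eq:stirling}) and Taylor's formula, each of $y$, $y\pm v$, $y\pm2v$ has probability at least $c\,\IP_{J,N}(Y=y)$. The second difference of $u$ along these points is $Nv^TAv$, so $|u|\geq1$ at one of them. Each grid point arises in this way from at most five $y$. Therefore
\[
\IP_{J,N}(|u(Y)|\geq1)\geq c\,\IP_{J,N}(Y\in Q')\geq c.
\]
Taking $b=N\IE_{J,N}\langle A,T(Y)\rangle$ gives the first claim. Taking $b=0$ and $A$ a projection of rank one gives the second.
\end{proof}

\subsubsection{A Change of Variables}

The density of $V_N$ has peaks of width $1/N$. We spread them out by Minty's parametrisation of a monotone graph \cite{Minty}. For $z\in\cV$, let $J_N(z)$ be the minimiser of $J\mapsto p_N(J)+\frac12|J-z|^2$, and let $J(z)$ be the minimiser with the convex function $p$ in place of $p_N$. Then
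\[
\Sigma_N(z)\coloneqq z-J_N(z)=\IE_{J_N(z),N}T(Y),\qquad\Sigma(z)\coloneqq z-J(z)\in\partial p(J(z)).
\]
The subdifferential $\partial p(J)$ is the convex hull of $T(\cM(J))$. Conversely, if $\Sigma\in\partial p(J)$, then $J(J+\Sigma)=J$. Both $\Sigma_N(z)$ and $\Sigma(z)$ are positive semi-definite with norm at most $1/2$.

From now on, $z$ lies in $B\coloneqq\{|z|\leq R\}$, we omit it from the notation, and $H_N,\Gamma_N$ are evaluated at $J_N$. The map $J_N$ is the inverse of $J\mapsto J+\nabla p_N(J)$, so
\begin{equation}
N^{-\kappa/2}\int F\dd V_N=\int_BF(J_N)\,D_N\dd z,\qquad D_N\coloneqq N^{(M-1)/2}\frac{\sqrt{\det H_N}}{\det(I+H_N)}.\label{eq:DN}
\end{equation}

\begin{lem}\label{lem:key}
If $\tau\in[0,1]$ and $J'\coloneqq J+\tau\Pi$ satisfies $p(J')=p(J)$, then
\[
|J_N-J|^2+\tau\langle\Sigma_N,\Pi\rangle\leq p_N(J')-p(J')+\frac CN\leq\frac{C\ln N}N.
\]
In particular, $|\Sigma_N-\Sigma|=|J_N-J|\leq C\sqrt{\ln N/N}$ for all $z\in B$.
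\end{lem}

\begin{proof}
By convexity and (\ref{eq:pressure}),
\[
p_N(J')\geq p_N(J_N)+\langle\Sigma_N,J'-J_N\rangle,\qquad p_N(J_N)+\frac CN\geq p(J_N)\geq p(J)+\langle\Sigma,J_N-J\rangle.
\]
Add these inequalities and use $\Sigma_N-\Sigma=J-J_N$. The last claim is the case $\tau=0$.
\end{proof}

Since $p_N$ is strictly convex, $z\mapsto\Sigma_N$ is injective. Its Jacobian is $\Jac\Sigma_N=\det H_N/\det(I+H_N)$. As $\det(I+H_N)\geq e_j(H_N)=N^je_j(\Gamma_N)$, we obtain
\begin{equation}
D_N^2\leq\frac{N^{M-1-j}}{e_j(\Gamma_N)}\,\Jac\Sigma_N,\qquad0\leq j\leq d.\label{eq:square}
\end{equation}
We will integrate this with Weyl's formula: under Lebesgue measure on the positive definite matrices, the eigenvalues $s_1\geq\cdots\geq s_M$ have the density
\begin{equation}
C\prod_{i<j}(s_i-s_j)\leq C\prod_is_i^{M-i}.\label{eq:weyl}
\end{equation}

\begin{lem}\label{lem:L2}
Let $t\geq2$, and let $E\subset B$ be a Borel set on which $\Sigma_N$ has no eigenvalue in $(t/N,1/t)$. Then $\int_ED_N^2\dd z\leq C(\ln t)^2$. In particular, $\int_BD_N^2\dd z\leq C(\ln N)^2$.
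\end{lem}

\begin{proof}
By Lemma \ref{lem:anti}, the eigenvalues $s_i$ of $\Sigma_N$ lie in $O\coloneqq[c/N,t/N]\cup[1/t,1]$, and $\int_O\mathrm ds/s\leq C\ln t$. By Lemma \ref{lem:variance} in the appendix, $e_{M-1}(\Gamma_N)\geq c\,s_1^2\cdots s_{M-1}^2s_M$. Thus (\ref{eq:square}) with $j=M-1$ and (\ref{eq:weyl}) give
\[
\int_ED_N^2\dd z\leq C\int_{(O\cap[0,1])^M}s_M^{-1}\prod_{i<M}s_i^{M-i-2}\dd s\leq C(\ln t)^2.
\]
For $t=\sqrt N$ the hypothesis is empty.
\end{proof}

\subsubsection{The Phases at a Typical Point}

For positive definite $J$, the next fact is stated in \cite{FC}. We give a proof which covers all $J$.

\begin{lem}\label{lem:finite}
The set $\cM(J)$ is finite for every $J\in\cV$.
\end{lem}

\begin{proof}
Otherwise, by Theorem \ref{thm:tame}, it contains a non-constant analytic arc with coordinates $m_\lambda(t)$. The functions $2\artanh m_\lambda(t)-2\artanh m_\lambda(0)$ generate a free abelian group with a basis $u_1,\ldots,u_\ell$, where $\ell\geq1$. Each $(1+m_\lambda)/(1-m_\lambda)$ is a constant times a Laurent monomial in the $e^{u_j}$. So each $m_\lambda$ belongs to the field $\mathbb C(e^{u_1},\ldots,e^{u_\ell})$. By (\ref{eq:mf}), so does each $\artanh m_\lambda$, and hence each $u_j$. This field has transcendence degree at most $\ell$, which contradicts Theorem \ref{thm:ax}.
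\end{proof}

For $z\in B$, set $r\coloneqq\dim\operatorname{span}\cM(J)$ and $a\coloneqq\dim\partial p(J)$. We call $z$ \emph{principal} if $r\geq\max\{1,M-1\}$ and $J$ has exactly $r$ phases. We claim that
\begin{equation}
a+\binom{M-r+1}2\geq M\qquad\text{if $z$ is not principal.}\label{eq:minor}
\end{equation}
Choose linearly independent $y_1,\ldots,y_r\in\cM(J)$. The rank of $\sum c_iT(y_i)$ is the number of non-zero $c_i$. So $T(y)$ is an affine combination of the $T(y_i)$ only if $y=\pm y_i$ for some $i$. If $J$ has more than $r$ phases, it follows that $a\geq r$, which gives (\ref{eq:minor}). In the remaining case, $a=r-1$ and $M-r\geq2$, which gives (\ref{eq:minor}) as well.

\begin{prop}\label{prop:eta}
There are $\gamma>0$ and a Borel function $\eta:B\to[0,1/2]$ with $\vol\{\eta\leq\delta\}\leq C\delta^\gamma$ for all $\delta>0$, such that the following statements hold whenever $\eta=\eta(z)>0$.
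\begin{enumerate}
\item[(a)] $\Sigma$ has $r$ eigenvalues which are at least $\eta$.
\item[(b)] $p(J+\eta\Pi)=p(J)$.
\item[(c)] If $\rho$ is a probability measure on $\{y\in Q'\mid f_J(y)\geq p(J)-\eta\}$ with $|\IE_\rho T-\Sigma|\leq\eta$, then $e_a(\Cov_\rho T)\geq\eta$.
\item[(d)] If $z$ is principal, then $f_J(y)\leq p(J)-\eta\dist(y,\cM(J))^2$ for all $y\in Q'$.
\end{enumerate}
\end{prop}

\begin{proof}
Each condition persists when $\eta$ decreases. Let $\eta(z)$ be half the supremum of the values in $(0,1]$ for which all four hold, and let $\eta(z)=0$ if there are none. The function $\phi$ is analytic near $Q'$. In (c), Carath\'eodory's theorem lets us restrict to measures with a bounded number of atoms. Hence $\eta$ is definable in the sense of Theorem \ref{thm:tame}. We show that it is positive outside three definable sets with empty interior.

\emph{Conditions (a) and (c).} Let $E_1$ be the set of $z$ for which $\Sigma$ is a convex combination of at most $a$ points of $T(\cM(J))$. By Lemma \ref{lem:finite}, such combinations are nowhere dense in the $a$-dimensional polytope $\partial p(J)$. Moving $\Sigma$ within $\partial p(J)$ moves $z$ and leaves $J$ fixed, so $E_1$ has empty interior.

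Let $z\notin E_1$, and consider any probability measure on $T(\cM(J))$ with mean $\Sigma$. By Carath\'eodory's theorem, its support has the same affine hull as $\partial p(J)$, so its covariance has rank $a$. If (c) failed for all $\eta>0$, a weak limit of counterexamples would contradict this. Moreover, if $v^T\Sigma v=0$, then $\langle vv^T,\cdot\rangle$ vanishes on that support and hence on $\partial p(J)$. Thus $\ker\Sigma=\cM(J)^\perp$, which gives (a) for small $\eta$.

\emph{Condition (b).} Let $\Pi_0$ be the projection onto $\ker\Sigma$, which equals $\Pi$ outside $E_1$. Let $E_2$ be the set of $z$ with $p(J+\tau\Pi_0)>p(J)$ for all $\tau\in(0,1]$. For any $z$ and $\tau\in(0,1]$, we have $f_{J-\tau\Pi_0}\leq f_J$, with equality on the range of $\Sigma$. This range contains every maximiser which has positive weight in a representation of $\Sigma$. Hence $p(J-\tau\Pi_0)=p(J)$ and $\Sigma\in\partial p(J-\tau\Pi_0)$. It follows that $z-\tau\Pi_0\notin E_2$, so $E_2$ has empty interior.

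\emph{Condition (d).} This holds for small $\eta$ if all phases are non-degenerate. Let $E_3$ be the set of principal $z$ with a degenerate phase, and suppose it contains an open set, on which we may take $r$ constant. There the fibres of $z\mapsto J$ have dimension at most $r-1$. By Theorem \ref{thm:tame}, the image contains a manifold of dimension at least $d-r+1$ on which the phases $y_1,\ldots,y_r$ are differentiable functions of $J$ and $y_1$ is degenerate.

Differentiating $f_J(y_i)=f_J(y_j)$ shows that all tangent vectors $A$ satisfy $y_1^TAy_1=\cdots=y_r^TAy_r$. By counting dimensions, every such $A$ is tangent. Differentiating (\ref{eq:mf}) shows that $Ay_1$ then lies in the range of $\nabla^2\phi(y_1)-J$. But $Ay_1$ can be any vector: in a basis extending $y_1,\ldots,y_r$, prescribe the first row of the bilinear form $A$, and set the next $r-1$ diagonal entries equal to the first. So $y_1$ is non-degenerate, a contradiction.

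\emph{The volume bound.} Let $E_0$ consist of the boundary of $B$, the zeros of $\eta$, and its points of discontinuity. This set is definable and has empty interior. The minimum of $\eta$ over $\{z\in B\mid\dist(z,E_0)\geq s\}$ is a positive definable function of $s$, so it exceeds $s^L$ for some $L>0$ and all small $s$. Thus, for small $\delta$, the set $\{\eta\leq\delta\}$ lies within distance $\delta^{1/L}$ of $E_0$. By Theorem \ref{thm:tame}, its volume is at most $C\delta^{1/L}$.
\end{proof}

\subsubsection{Uniform Integrability}

Set $\theta\coloneqq1/(4d+4)$, and let $G_N$ be the set of principal $z\in B$ with $\eta\geq N^{-\theta}$.

\begin{prop}\label{prop:UI}
We have $\int_{B\setminus G_N}D_N\dd z\to0$ and $\int_{G_N}D_N^{3/2}\dd z\leq C$.
\end{prop}

\begin{proof}
By the Cauchy-Schwarz inequality and Lemma \ref{lem:L2}, the integral of $D_N$ over $\{\eta<N^{-\theta}\}$ is at most $CN^{-\gamma\theta/2}\ln N$.

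Now let $\eta\geq N^{-\theta}$. By Lemma \ref{lem:key}, $|J_N-J|=|\Sigma_N-\Sigma|=o(\eta)$ uniformly in $z$. By (\ref{eq:pressure}), the event $\{Y\in Q',\ f_J(Y)\geq p(J)-\eta\}$ has $\IP_{J_N,N}$-probability at least $1-CN^Me^{-cN\eta}$. We apply (c) to the law of $Y$ conditioned on this event and obtain $e_a(\Gamma_N)\geq N^{-\theta}/2$.

By (b) and Lemma \ref{lem:key}, the $M-r$ smallest eigenvalues of $\Sigma_N$ are at most $\langle\Sigma_N,\Pi\rangle\leq CN^{\theta-1}\ln N$. By (\ref{eq:weyl}), the positive semi-definite matrices of norm at most $1$ with this property have volume at most $C(N^{\theta-1}\ln N)^b$, where $b\coloneqq\binom{M-r+1}2\leq d$. Let $E$ be the set of non-principal $z$ with $\eta\geq N^{-\theta}$ and given values of $r$ and $a$. Then (\ref{eq:square}) with $j=a$ and (\ref{eq:minor}) yield
\[
\int_ED_N^2\dd z\leq CN^{M-1-a+\theta}\big(N^{\theta-1}\ln N\big)^b\leq CN^{-3/4}(\ln N)^d.
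\]
This proves the first claim.

Let $z\in G_N$ and $J'\coloneqq J+\eta\Pi$. Since $|\Pi y|\leq\dist(y,\cM(J))$, conditions (b) and (d) give $f_{J'}\leq p(J')-\frac\eta2\dist(\cdot,\cM(J))^2$ on $Q'$. Summing (\ref{eq:stirling}) over the grid, we obtain $e^{N(p_N(J')-p(J'))}\leq C\eta^{-M/2}$. So Lemma \ref{lem:key} improves to
\begin{equation}
|J_N-J|^2+\eta\langle\Sigma_N,\Pi\rangle\leq\frac{C\ln(1/\eta)}N.\label{eq:sharp}
\end{equation}
Hence $M-r$ eigenvalues of $\Sigma_N$ are at most $C\eta^{-2}/N$. By (a), the others are at least $\eta/2$. Lemma \ref{lem:L2} therefore applies to $G_{N,j}\coloneqq G_N\cap\{2^{-j-1}<\eta\leq2^{-j}\}$ with $t=C4^j$. By H\"older's inequality,
\[
\int_{G_N}D_N^{3/2}\dd z\leq\sum_{j\geq1}\Big(\int_{G_{N,j}}D_N^2\dd z\Big)^{3/4}\vol(G_{N,j})^{1/4}\leq C\sum_{j\geq1}j^{3/2}2^{-\gamma j/4}<\infty.\qedhere
\]
\end{proof}

\subsubsection{\label{sec:pointwise}Statement 1}

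Fix a principal $z$ with $\eta>0$. Constants in this step may depend on $z$. By (d) and (a), we have $J\in\cC_r$ and $\Sigma=\sum_iw_iT(y_i)$ for a unique $w\in\Delta_r$. We calculate the limit of $D_N(z)$, starting from a version of the conditional central limit theorems in \cite{FC,KT}.

Let $\iota:Q\to\{1,\ldots,r\}$ be any even function which equals $i$ near $y_i$, and write $\iota$ for $\iota(Y)$. As $T$ is even, we may replace $Y$ by whichever of $\pm Y$ is closer to $y_\iota$. By (\ref{eq:sharp}), $\sqrt N(J_N-J)$ is bounded. Consider a subsequence along which it converges to some $A_0$. Under $\IP_{J_N,N}$ and given $\iota=i$, the vector $\zeta\coloneqq\sqrt N(Y-y_i)$ has weights proportional to
\[
\exp\Big(-\frac12\zeta^T\chi_i^{-1}\zeta+\zeta^TA_0y_i+o(1)\Big),
\]
locally uniformly, by (\ref{eq:stirling}). By (d), these weights are at most $C\exp(-c|\zeta|^2+C|\zeta|)$ for $Y\in Q'$, and their sum over $Y\notin Q'$ is exponentially small. So $\zeta$ converges, with all moments, to a normal vector with covariance $\chi_i$.

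Set $y_{i,N}\coloneqq\IE(Y\mid\iota=i)$, $\xi\coloneqq\sqrt N(Y-y_{\iota,N})$, and $w_{i,N}\coloneqq\IP(\iota=i)$. Along the full sequence, we then have $y_{i,N}\to y_i$, and the law of $\xi$ given $\iota=i$ converges with all moments to $\mathcal N(0,\chi_i)$. Since $\Sigma_N\to\Sigma$, we also have $w_{i,N}\to w_i$. For $A\in\cV$,
\begin{equation}
\langle A,T(Y)\rangle=\langle A,T(y_{\iota,N})\rangle+\frac1{\sqrt N}\,\xi^TAy_{\iota,N}+\frac1{2N}\,\xi^TA\xi.\label{eq:expansion}
\end{equation}

Define $\cT_N$ and $\Pi_N$ like $\cT_J$ and $\Pi$, with $y_{i,N}$ in place of $y_i$. Then $\cV$ is the orthogonal sum of
\[
\cT_N^\perp,\qquad\{A\in\cT_N\mid\langle A,\Pi_N\rangle=0\},\qquad\IR\Pi_N.
\]
These spaces have dimensions $r-1$, $\kappa$, and $M-r\in\{0,1\}$. Choose orthonormal bases of them which converge as $N\to\infty$. Centre the corresponding variables (\ref{eq:expansion}) and multiply them by $1$, $\sqrt N$, and $N$, respectively. They converge jointly, with second moments, to the centred versions of
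\[
\langle A,T(y_\iota)\rangle,\qquad\xi^TAy_\iota,\qquad\frac12\xi^T\Pi\xi,
\]
where now $\iota$ has law $w$, and $\xi$ has law $\mathcal N(0,\chi_i)$ given $\iota=i$.

The first family spans the centred functions of $\iota$. Its covariance matrix has determinant $v^2w_1\cdots w_r$, where $v$ is the volume of the parallelotope spanned by the $T(y_i)-T(y_r)$, $i<r$, and $v=1$ if $r=1$. The second family is uncorrelated with the other two, as odd moments of $\xi$ vanish. Its covariance is given by the form
\[
W(A)\coloneqq\sum_iw_i(Ay_i)^T\chi_iAy_i,\qquad A\in\cT_J.
\]
Regressing the third variable on the first family leaves the variance $\frac12\sum_iw_i\langle\chi_i,\Pi\rangle^2$. Since $H_N=N\Gamma_N$, we conclude that
\begin{equation}
\det H_N\approx N^{2r-M-1}\,v^2w_1\cdots w_r\,\det g_{J,w}.\label{eq:detH}
\end{equation}
If we divide the first $r-1$ rows and columns of $I+H_N$ by $\sqrt N$, the result converges to a block diagonal matrix. Its blocks are the covariance of the first family and $I+W$. Thus
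\begin{equation}
\det(I+H_N)\approx N^{r-1}\,v^2w_1\cdots w_r\,\det(I+W),\label{eq:detIH}
\end{equation}
and the powers of $N$ in (\ref{eq:DN}) cancel:
\[
D_N(z)\xrightarrow[N\to\infty]{}D(z)\coloneqq\frac1{v\det(I+W)}\sqrt{\frac{\det g_{J,w}}{w_1\cdots w_r}}.
\]
Set $D\coloneqq0$ at all other $z\in B$. By Proposition \ref{prop:UI} and Vitali's theorem, $D$ is integrable and $D_N\to D$ in $L^1(B)$. Hence (\ref{eq:DN}) converges to $\int_BF(J(z))D(z)\dd z$.

Finally, the injective map $(J,w)\mapsto J+\sum_iw_iT(y_i)$ on $\cC_r\times\Delta_r$ parametrises almost all principal points with $r$ phases. Its derivatives in $w_1,\ldots,w_{r-1}$ are the matrices $T(y_i)-T(y_r)$, which span $\cT_J^\perp$. By (\ref{eq:mf}), the derivative of $y_i$ in the direction $A\in\cT_J$ is $\chi_iAy_i$. So the derivative of the map in $J$, projected onto $\cT_J$, is $I+W$. The Jacobian is therefore $v\det(I+W)$, and the image of $D\dd z$ under $z\mapsto J(z)$ agrees with $\nu$ on the ball of radius $R-1$. Since $R$ was arbitrarily large, this proves Statement 1.

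\subsubsection{Statement 2}

Let $J_0$ be diagonal with diagonal entries greater than 1. Then $f_{J_0}$ is a sum of functions of one variable. Its maximisers are the points $y^\sigma=(\sigma_\lambda u_\lambda)_\lambda$, $\sigma\in\{-1,1\}^M$, for certain $u_\lambda>0$, and they are non-degenerate. If $M\leq2$, then $J_0\in\cC_M$.

Let $M\geq3$, and choose $A\in\cV$ such that, for all $\sigma$,
\[
\langle A,T(y^\sigma)\rangle=\sigma_1\sigma_2+\cdots+\sigma_{M-1}\sigma_M-\sigma_M\sigma_1.
\]
The product of the $M$ summands is $-1$, so the sum is maximal exactly when a single summand is negative. This happens at $\pm\sigma^{(1)},\ldots,\pm\sigma^{(M)}$, where $\sigma^{(i)}$ consists of $i$ entries $1$ followed by $M-i$ entries $-1$. These $M$ vectors are linearly independent.

For $J$ near $J_0$, all maximisers are among the continuations of the $y^\sigma$. As in Remark \ref{rem:manifold}, the heights belonging to $\sigma^{(1)},\ldots,\sigma^{(M)}$ agree on a manifold through $J_0$, and $A$ is tangent to it. Along a curve $J_0+\varepsilon A+O(\varepsilon^2)$ in this manifold, all other heights are strictly smaller for small $\varepsilon>0$. These points of the curve belong to $\cC_M$.\qed

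\subsection{\label{sec:proof_count}Proof of Theorem \ref{thm:count}}

\subsubsection{Upper Bound}

Identify $\cV$ isometrically with $\IR^d$. Fix $J\in K$ and a sample $x$ with observed values $y^{(1)},\ldots,y^{(n)}$ of $Y$. For $A\in(-1,1)^d$, set
\[
L(A)\coloneqq\frac{\IP^n_{J,N}(x)}{\IP^n_{J+A,N}(x)}\prod_{j=1}^d\frac1{1-A_j^2}.
\]
The first factor is the moment generating function of the bounded vector $N\sum_t\big(T(Y^{(t)})-T(y^{(t)})\big)$ under $\IP^n_{J,N}$. So Lemma \ref{lem:poisson} applies to $L$. We have
\[
\nabla^2\ln L(A)=nNH_N(J+A)+\diag\Big(\frac{2(1+A_j^2)}{(1-A_j^2)^2}\Big).
\]
Since $nNH_N\geq cI$ by Lemma \ref{lem:anti}, the determinant of this matrix is at most $C\det(nNH_N(J+A))\prod_j(1-A_j^2)^{-2}$. Let $K'$ be the $\sqrt d$-neighbourhood of $K$. Lemma \ref{lem:poisson} now gives
\[
\IP^n_{J,N}(x)\leq Cn^{d/2}\int_{K'}\IP^n_{J',N}(x)\,V_N(\mathrm dJ').
\]
We take the supremum over $J\in K$ and sum over $x$. This yields $\cS_{N,n}(K)\leq Cn^{d/2}V_N(K')$, and $V_N(K')\leq CN^{\kappa/2}$ by Theorem \ref{thm:limit}.

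\subsubsection{Lower Bound}

Constants may now depend on $K$. By Statement 2 of Theorem \ref{thm:limit}, there is $J_*\in\cC_M$ in the interior of $K$. The points $z=J+\sum_iw_iT(y_i)$ with $w\in\Delta_M$ and $J\in\cC_M$ close to $J_*$ form a set of positive volume. Section \ref{sec:pointwise} applies to almost all of them with one and the same function $\iota$. Set $T_{i,N}\coloneqq\IE_{J_N,N}(T(Y)\mid\iota=i)$. By the limits found there, including (\ref{eq:detH}) and (\ref{eq:detIH}), and by Egorov's theorem, there is a set $E$ of positive volume on which, for all $N\geq N_0$,
\[
J_N\in K,\qquad w_{i,N}\geq c,\qquad\IE_{J_N,N}\big(|T(Y)-T_{i,N}|^2\mid\iota=i\big)\leq\frac CN,\qquad\Jac\Sigma_N\geq c.
\]
In particular, $\vol\Sigma_N(E)\geq c$.

Define $\Theta(z)\coloneqq(w_{i,N},\sqrt N\,T_{i,N})_{i\leq M}$. Let $n_i$ be the number of elections with $\iota=i$, and let $\hat T_i$ be the average of $T(Y)$ over them, with $\hat T_i\coloneqq0$ if $n_i=0$. Set $\hat\Theta\coloneqq(n_i/n,\sqrt N\,\hat T_i)_{i\leq M}$.

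With probability at least $c$, the first $M$ elections have $\iota=1,\ldots,M$, respectively. Given this event, $n_i-1$ is binomial with parameters $n-M$ and $w_{i,N}$. So the conditional expectations of $(n_i/n-w_{i,N})^2$ and of $1/n_i$ are at most $C/n$, and hence so is that of $|\hat\Theta-\Theta(z)|^2$. By Markov's inequality, there is a constant $C_0$ with
\[
\IP^n_{J_N(z),N}\big(|\hat\Theta-\Theta(z)|\leq C_0/\sqrt n\big)\geq c,\qquad z\in E,\ n\geq M.
\]
Choose a maximal family $z_1,\ldots,z_\ell\in E$ whose images under $\Theta$ are more than $2C_0/\sqrt n$ apart. The corresponding events are disjoint, so $\cS_{N,n}(K)\geq c\ell$.

By maximality, each $z\in E$ satisfies $|\Theta(z)-\Theta(z_j)|\leq2C_0/\sqrt n$ for some $j$. Write
\[
\Sigma_N(z)-\Sigma_N(z_j)=\sum_i\big(w_{i,N}(z)-w_{i,N}(z_j)\big)T_{i,N}(z_j)+\sum_iw_{i,N}(z)\big(T_{i,N}(z)-T_{i,N}(z_j)\big).
\]
The first sum has norm at most $C/\sqrt n$. Its coefficients add up to zero, so it lies in a space of dimension at most $M-1$ which depends only on $j$. The second sum has norm at most $C/\sqrt{nN}$. Therefore
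\[
c\leq\vol\Sigma_N(E)\leq C\ell\,n^{-(M-1)/2}(nN)^{-\kappa/2}=C\ell\,n^{-d/2}N^{-\kappa/2},
\]
which proves the lower bound.\qed

\subsection{\label{sec:proof_cor}Proof of Corollaries \ref{cor:two} and \ref{cor:three}}

We first describe the phases of a matrix $J$ which is not frustrated. After changing the signs of some coordinates, we may assume $J_{\lambda,\mu}\geq0$ for $\lambda\neq\mu$. Replacing each $y_\lambda$ by $|y_\lambda|$ does not decrease $f_J$. On the non-negative orthant, $f_J$ is a strictly concave function of $(y_1^2,\ldots,y_M^2)$, because $\sqrt{st}$ is concave and $h(\sqrt s)$ is strictly convex. So there is a unique non-negative maximiser $u$.

Join $\lambda\neq\mu$ by an edge if $J_{\lambda,\mu}\neq0$. By (\ref{eq:mf}), the support of $u$ is a union of connected components of this graph. The maximisers are obtained from $u$ by choosing one sign on each of these components. If there are $r\geq1$ of them, then $J$ has $2^{r-1}$ phases, which span a space of dimension $r$. Hence a matrix which is not frustrated never lies in $\cC_k$ for $k\geq3$, and it lies in $\cC_2$ only if its graph is disconnected.

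\subsubsection{Two Groups}

No $2\times2$ matrix is frustrated. So $\cC_2$ consists of the diagonal matrices with $J_{1,1},J_{2,2}>1$. There $\cT_J$ is the space of diagonal matrices and $g_{J,w}(A)=\sum_\lambda\alpha_\lambda m_\lambda^2A_{\lambda,\lambda}^2/q_\lambda$. Together with $\int_0^1(w(1-w))^{-1/2}\dd w=\pi$, this gives $\nu_2$.

Let $J$ be in the low temperature regime with $J_{1,2}\neq0$. Then there is one phase $\pm y$, and $J_{1,2}m_1m_2>0$. By (\ref{eq:mf}), the matrix $\diag(\artanh(m_\lambda)/m_\lambda)-J$ annihilates $y$. It thus has positive diagonal entries and determinant zero, so it is positive semi-definite. Since $(1-m^2)^{-1}>\artanh(m)/m$ for $m\neq0$, the phase is non-degenerate. So $\cC_1$ equals the low temperature regime up to a null set.

Conjugation by a rotation preserves $\mathrm dJ_{1,1}\dd J_{2,2}\dd J_{1,2}$. If we rotate $y$ onto the first axis, then $Ay=|y|(A_{1,1},A_{1,2})^T$ and $\langle A,\Pi\rangle=A_{2,2}$. So the density of $\nu_1$ in these coordinates is
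\[
\frac1{\sqrt2}\,|y|^2\langle\chi_1,\Pi\rangle\sqrt{\det\chi_1}=\frac1{\sqrt2}\,(\det\chi_1)^{3/2}\,y^T\chi_1^{-1}y.
\]
We have $\det\chi_1^{-1}=q_1q_2-J_{1,2}^2$ and, by (\ref{eq:mf}), $y^T\chi_1^{-1}y=y^T\nabla^2\phi(y)y-y^T\nabla\phi(y)$. This gives the stated formula.\qed

\subsubsection{Three or More Groups}

By Theorem \ref{thm:limit}, $\liminf N^{-\kappa/2}V_N(K)>0$, and $N^{-\kappa/2}V_N(\overline K\cap E)\to0$ for every closed set $E$ with $\nu(E)=0$. This proves the first statement.

The matrices which are not frustrated form a closed set. For $M\geq4$, it is disjoint from $\cC_{M-1}\cup\cC_M$. For $M=3$, it is disjoint from $\cC_3$, and it meets the five-dimensional manifold $\cC_2$ only in matrices with at least two vanishing entries above the diagonal. These form a set of dimension four. In both cases the $\nu$-measure is zero, and the second statement follows.\qed

\appendix
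\section*{Appendix}

\section{Auxiliary Results}

\begin{thm}[Ax]\label{thm:ax}
Let $u_1,\ldots,u_\ell$, $\ell\geq1$, be complex power series in one variable without constant term which are linearly independent over $\mathbb Q$. Then $\mathbb C(u_1,\ldots,u_\ell,e^{u_1},\ldots,e^{u_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$.
\end{thm}

\begin{proof}
See Theorem 3 in \cite{Ax}.
\end{proof}

We call a set or a map \emph{definable} if it is given by a first-order formula over $\IR$ in polynomials and restrictions of analytic functions to compact boxes. These are the globally subanalytic sets and maps.

\begin{thm}[Tame Geometry]\label{thm:tame}
\leavevmode
\begin{enumerate}
\item A point can be chosen definably from each non-empty member of a definable family of sets.
\item The domain of a definable map is a finite disjoint union of definable analytic manifolds on which the map is analytic.
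\item If all fibres of a definable map have dimension at most $k$, then the dimension of its domain exceeds that of its image by at most $k$.
\item A positive definable function on an interval $(0,s_0)$ exceeds $s^L$ for some $L>0$ and all small $s$.
\item The $s$-neighbourhood of a bounded definable set with empty interior has volume $O(s)$ as $s\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
See \cite{DM} for the first four statements and \cite[Chapter 5]{YC} for the last.
\end{proof}

In the next two proofs we use a consequence of the Cauchy-Binet formula: for i.i.d.\ square integrable vectors $v_1,\ldots,v_m$ and $j\leq m$,
\begin{equation}
\IE\,e_j\Big(\sum_{i=1}^mv_iv_i^T\Big)=\frac{m!}{(m-j)!}\,e_j\big(\IE\,v_1v_1^T\big).\label{eq:CB}
\end{equation}

\begin{lem}\label{lem:variance}
Let $Y$ be any random vector in the unit ball of $\IR^M$, and set $\Sigma\coloneqq\IE T(Y)$ and $\Gamma\coloneqq\Cov T(Y)$. Then
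\[
e_{M-1}(\Gamma)\geq c\,\det(\Sigma)\,e_{M-1}(\Sigma),
\]
where $c>0$ depends only on $M$.
\end{lem}

\begin{proof}
The case $M=1$ is trivial, so let $M\geq2$. Let $X$ be the matrix whose columns are independent copies $Y_1,\ldots,Y_{2M}$ of $Y$, with singular values $\omega_1\geq\cdots\geq\omega_M$. Define $U:\IR^{2M}\to\cV$ by $Uu\coloneqq\sum_iu_i(T(Y_i)-\Sigma)$. We claim that, for $j<M$, the $j$-th singular value of $U$ is at least $c\,\omega_j\omega_{j+1}$.

We may assume $\omega_{j+1}>0$. Since $e_{j+1}(X^TX)$ is a sum of principal minors, some $j+1$ columns form a matrix $X'$ whose singular values satisfy $\omega'_1\cdots\omega'_{j+1}\geq c\,\omega_1\cdots\omega_{j+1}$. As $\omega'_i\leq\omega_i$, it follows that $\omega_i'\geq c\,\omega_i$ for all $i\leq j+1$.

Consider the $j$-dimensional space of vectors $u$ which are supported on these columns and satisfy $\sum_iu_i=0$. For such $u$, we have $2Uu=X'\diag(u)X'^T$, and at least two entries of $u$ have modulus at least $c|u|$. The second exterior power $\wedge^2X'$ is injective with smallest singular value $\omega'_j\omega'_{j+1}$. In terms of the operator norm, we get
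\[
|2Uu|^2\geq\|{\wedge^2}(2Uu)\|\geq(\omega'_j\omega'_{j+1})^2\,\|{\wedge^2}\diag(u)\|\geq c\,(\omega_j\omega_{j+1})^2|u|^2.
\]
The min-max principle proves the claim.

Since $\omega_1^2\leq2M$, we obtain
\[
e_{M-1}(UU^*)\geq c\prod_{j<M}\omega_j^2\omega_{j+1}^2\geq c\det(XX^T)\,e_{M-1}(XX^T)\geq c\det\Big(\sum_{i\leq M}Y_iY_i^T\Big)\,e_{M-1}\Big(\sum_{i>M}Y_iY_i^T\Big).
\]
The last two factors are independent. Taking expectations and applying (\ref{eq:CB}) three times finishes the proof.
\end{proof}

The last lemma only serves to pass from the Jeffreys measure to the Shtarkov sum; see \cite{GH} for comparisons between the two in dimension one. Its proof combines the representation of a partition function by a randomly perturbed maximum (see, e.g., \cite{HJ}) with the usual way of counting the vertices of a Poisson tessellation.

\begin{lem}\label{lem:poisson}
Let $L_0$ be the moment generating function of a bounded random vector in $\IR^d$, and set $L(A)\coloneqq L_0(A)\prod_j(1-A_j^2)^{-1}$. Then
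\[
\int_{(-1,1)^d}\frac{\sqrt{\det\nabla^2\ln L(A)}}{L(A)}\dd A\geq\frac1{\sqrt{(d+1)!}}.
\]
\end{lem}

\begin{proof}
We have $L(A)=\IE e^{\langle A,U\rangle}$, where $U$ is the bounded vector plus an independent vector with i.i.d.\ coordinates of density $\frac12e^{-|s|}$. Let $(t_i,U_i)$ be the points of a Poisson process on $(0,\infty)\times\IR^d$ whose intensity is the product of Lebesgue measure and the law of $U$. Set
\[
\Phi(A)\coloneqq\inf_it_ie^{-\langle A,U_i\rangle},\qquad A\in\IR^d.
\]
On the open cube, $\IP(\Phi(A)\geq s)=e^{-sL(A)}$. In particular, $\IE\Phi(0)=1$.

The function $\ln\Phi$ is concave and upper semi-continuous. On a compact subset of the open cube, almost surely only finitely many of the terms in the infimum ever fall below a given level. Furthermore, almost surely $\Phi$ vanishes everywhere outside the open cube. Indeed, for each $j$, each sign, and each $\varepsilon>0$, the set of $(t,u)$ with $\pm u_j\geq0$, $|u_k|\leq1$ for $k\neq j$, and $t\leq\varepsilon e^{|u_j|}$ has infinite intensity.

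So the maximisers of $\Phi$ form a non-empty compact convex subset of the open cube. At an extreme point of this set, the $U_i$ which attain the infimum affinely span $\IR^d$. Otherwise $\ln\Phi$ would be affine, and hence constant, on a segment centred at that point. Thus there is a set of $d+1$ Poisson points with affinely independent $U_i$ for which the unique solution $(s,A)$ of the equations $t_i=se^{\langle A,U_i\rangle}$ satisfies $\Phi(A)=s\geq\Phi(0)$.

We sum $s$ over all sets of $d+1$ points with affinely independent $U_i$ and $\Phi(A)=s$, and calculate the expectation by the multivariate Mecke equation \cite[Theorem 4.4]{LP}. The substitution $(s,A)\mapsto(t_0,\ldots,t_d)$ has Jacobian $s^d|\Delta|\prod_ie^{\langle A,U_i\rangle}$, where $\Delta\coloneqq\det(U_1-U_0,\ldots,U_d-U_0)$. Let $\IE_A$ refer to independent $U_0,\ldots,U_d$ with the law of $U$ tilted by $e^{\langle A,U\rangle}/L(A)$. Then
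\[
1\leq\frac1{(d+1)!}\int_{(-1,1)^d}\int_0^\infty s^{d+1}e^{-sL(A)}L(A)^{d+1}\,\IE_A|\Delta|\dd s\dd A=\int_{(-1,1)^d}\frac{\IE_A|\Delta|}{L(A)}\dd A.
\]
By (\ref{eq:CB}) applied to the vectors $(1,U_i)$, we have $\IE_A\Delta^2=(d+1)!\det\nabla^2\ln L(A)$. The claim follows from the Cauchy-Schwarz inequality.
\end{proof}

\end{document}
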